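# Limits on the Power of Residual-Based Test Statistics for Cointegrating Regression Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric cointegrating regression function can be checked with kernel statistics, which pair the residuals with the regressor, or with statistics such as the portmanteau, which use the residual series alone. Published simulations suggest that the two kinds have comparable power. We bound the power of every test of the second kind against a departure $\rho m(x)$, where $m$ is integrable and of bounded variation. Our setting has Gaussian shocks, autoregressive errors, an endogeneity correlation $|r|<1$, and a null function that is either known or a fitted polynomial. Under long memory, no residual-based test is consistent against a small *fixed* $\rho$. Under long or semi-long memory, the portmanteau statistic keeps its null limit for every fixed $\rho$. Under semi-long memory with parameters $(d,\lambda)$, and with $\int m\neq0$, all fixed $\rho$ are detectable if and only if $\lambda^{2d}\log N\to\infty$. In that regime, and for random walk regressors, we obtain the exact power envelope when the null function is known. It reaches one at a critical amplitude, which endogeneity lowers by the factor $(1-r^4)^{1/4}$.

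## 1 Introduction

Consider the nonlinear cointegrating regression
$$y_k=f(x_k)+u_k,\qquad k=1,\dots,N,\tag{1}$$
with stationary errors $u_k$. The regressor $x_k$ accumulates shocks that may have long memory (LM) or semi-long memory (SLM), and it may be correlated with the errors. The hypothesis of interest is that $f(x)=g(x,\theta)$ for a given parametric family $g$.

Two kinds of test are available. The self-normalized U (SNU) statistic of Wang and Phillips (2012) and the modified Härdle–Mammen (MHM) statistic of Wang and Phillips (2016) smooth the residuals against the regressor. The MHM statistic, extended to SLM by Mosaferi and Kaiser (2022), detects departures that shrink polynomially in $N$, but its null limit is awkward to use. The portmanteau (P) statistic of Wang and Zhu (2020) looks only at the residual series and has a chi-squared calibration.

Mosaferi, Kaiser and Nordman (2023) proposed subsampling for the two kernel statistics and compared all three. In their simulations the P test had the most accurate size under autoregressive errors, and its power was often similar to that of the SNU test. The weaknesses they identified concern the error model, namely non-autoregressive errors and selection of the order. One might therefore hope that a better residual diagnostic would make kernel smoothing and subsampling unnecessary.

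The purpose of this article is to show that this hope fails, even when the error law is known. We take the Gaussian design of their simulations with $|r|<1$, and a departure $\rho_Nm(x)$ with $m$ integrable, of bounded variation, and $\int m\ne0$. For $d<1/2$, the smallest amplitude detectable from the residual series has the following order.

| Regressor | Order of the detection boundary for $\rho_N$ |
|---|---|
| Random walk | $(\log N)^{-1/2}$ |
| Semi-long memory | $(1+\lambda^{2d}\log N)^{-1/2}$ |
| Long memory | $1$ |

The closest earlier results are in probability theory. Harris and Keane (1997) studied a coin that is biased only at the times of a hidden renewal process. They showed that a small bias cannot be identified when the renewal probabilities are square summable. Levin, Pemantle and Peres (2001) used long runs to show that a large bias sometimes can be. Caravenna, Sun and Zygouras (2017) treated the borderline case for pinning models, finding a log-normal limit and a critical constant. We use the second moment and run ideas of the first two papers, and our limit law has the form found in the third.

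All three papers require a renewal process that is independent of the noise. In (1), the visits of $x_k$ to a set have no renewal structure, the noise helps to drive the regressor, and fitted residuals depend on the whole regressor path. Endogeneity changes the critical constant, and its treatment requires a heat kernel estimate for a diffusion with divergence-free drift. We know of no earlier lower bound for this class of specification tests.

Section 2 gives the models, Section 3 describes the tests, and Section 4 contains the main results. Section 5 concludes, and all proofs are in the supplementary material. We write $\xrightarrow{D}$ and $\xrightarrow{P}$ for convergence in distribution and in probability, and $\Phi$ for the standard normal distribution function. The constants $c,C>0$ do not depend on $N$, and $a\asymp b$ means $c\le a/b\le C$.

## 2 Covariate Process Models and Assumptions

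Let $x_k=\sum_{j=1}^kX(j)$, where
$$X(j)=\sum_{l\ge0}c_l\,\xi(j-l),\qquad \sum_{l\ge0}c_lz^l=(1-e^{-\lambda}z)^{-d}.$$

**Assumption 2.1.** One of the following holds.

- **RW:** $d=\lambda=0$, with the convention $\lambda^{2d}=1$.
- **LM:** $0<d<1/2$ and $\lambda=0$.
- **SLM:** $d>0$, and $\lambda=\lambda_N\in(0,1]$ satisfies $\lambda\to0$ and $N\lambda\to\infty$.

**Assumption 2.2.** The pairs $(\xi(k),\epsilon(k))$ are i.i.d. bivariate normal with zero means, unit variances and correlation $r\in(-1,1)$. The errors form a stationary causal autoregression $u_k=\sum_{j=1}^p\psi_ju_{k-j}+\sigma\epsilon(k)$ with $\sigma>0$. Their long-run standard deviation is $\omega=\sigma/(1-\sum_j\psi_j)$.

**Assumption 2.3.** The hypotheses are
$$H_0:f=g(\cdot,\theta),\qquad H_1:f=g(\cdot,\theta)+\rho_Nm,$$
where $\rho_N>0$ and $m$ is a fixed integrable function of bounded variation on $\mathbb R$.

**Assumption 2.4.** The residuals $\hat u=(\hat u_1,\dots,\hat u_N)^\top$ arise in one of two ways.

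- **Case K (known):** $\hat u_k=y_k-g(x_k,\theta)$, with $g$ arbitrary.
- **Case F (fitted):** $g$ is the general polynomial of fixed degree $q\ge1$, and $\hat u$ is the least squares residual vector.

Put $\Psi_l=c_0+\dots+c_l$. The variance of $x_{j+n}$ given the shocks up to time $j\ge0$ is $s_n^2=\sum_{l<n}\Psi_l^2$. Two sums govern our results:
$$H_N=\sum_{n=1}^Ns_n^{-1},\qquad R_N=\sum_{n=1}^Ns_n^{-2}.$$
The first measures how often the regressor visits a bounded set. The second measures how often two independent copies visit it simultaneously.

**Remark 2.1.** Since $\Psi_l\asymp\min(l+1,1/\lambda)^d$, we have $s_n^2\asymp n\min(n,1/\lambda)^{2d}$. Hence
$$R_N\asymp\log N\ \ \text{(RW)},\qquad R_N\asymp1\ \ \text{(LM)},\qquad R_N\asymp1+\lambda^{2d}\log N\ \ \text{(SLM)}.\tag{2}$$
Also $H_N=O(\sqrt N)$ in all cases, and $H_N=o(\sqrt N)$ under LM and SLM. If $d<1/2$, then $H_n\asymp n/s_n$.

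## 3 Background on Residual-Based Test Statistics

### 3.1 Portmanteau (P) test statistic

Fit an AR($p$) model to $\hat u$ by least squares, and let $\hat a_l$ be the lag $l$ autocorrelation of the resulting innovations. For fixed $\mathcal L$, the P statistic is
$$\tilde U_N(\mathcal L)=N(N+2)\sum_{l=1}^{\mathcal L}\frac{\hat a_l^2}{N-l}.$$
Let $\tilde U_N^\circ(\mathcal L)$ be the same statistic computed from the true errors. Its limit law is classical (Box and Pierce, 1970).

**Theorem 3.1.** Suppose Assumptions 2.1–2.4 hold and $\rho_N^2H_N=o(\sqrt N)$. Then
$$\tilde U_N(\mathcal L)-\tilde U_N^\circ(\mathcal L)\xrightarrow{P}0$$
under both $H_0$ and $H_1$. In particular, under LM or SLM the statistic has its null limit distribution for every fixed $\rho_N=\rho$.

The theorem covers the departures $0.5x^2\mathbb I(|x|\le10)$ and $20e^{-x^2}$ from a straight line. Against these, Mosaferi et al. (2023, Tables B.1–B.2) report powers between 0.64 and 0.93 at $N=500$. Those values are finite-sample effects of very large signals. As $N$ grows, the power falls to the size.

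### 3.2 General residual-based tests

A test is *residual-based* if it is a possibly randomized function of $\hat u$. The class contains the P test with any order and lags chosen from the residuals. It also contains squared-residual, spectral, CUSUM and KPSS-type tests computed from $\hat u$. We allow the test to depend on the true values of $d,\lambda,r,\psi_j,\sigma,\rho_N$ and $m$.

Let $\Delta_N$ be the largest value of power minus size in this class. Equivalently, $\Delta_N$ is the total variation distance between the laws of $\hat u$ under $H_0$ and $H_1$. We call the departure *detectable* if $\Delta_N\to1$, that is, if some such test has size tending to zero and power tending to one.

## 4 Detection Limits

Assumptions 2.1–2.4 hold throughout this section. The results also hold along subsequences of $N$.

### 4.1 A lower bound for all residual-based tests

**Theorem 4.1.** In Case K, $\Delta_N\le C\rho_N\sqrt{R_N}$ for all $N$. In Case F, for every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that
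$$\limsup_{N\to\infty}\rho_N^2R_N\le c_\varepsilon\quad\Longrightarrow\quad\limsup_{N\to\infty}\Delta_N\le\varepsilon .$$

By (2), $R_N$ is bounded under LM. It is also bounded for every tempering sequence $\lambda=N^{-a}$ with $0<a<1$, which includes all those simulated by Mosaferi et al. (2023). In these designs there is a fixed misspecification against which every residual-based test of level 5% has limiting power at most 6%. The obstruction applies to any larger model that contains this Gaussian one.

### 4.2 Large amplitudes

**Theorem 4.2.** Suppose LM or SLM holds with $d<1/2$, and $m$ is not zero almost everywhere. There is a finite $\rho^*$ such that $\Delta_N\to1$ whenever $\rho_N\ge\rho^*$, in both Cases K and F.

The test in the proof rejects when some moving average of about $c\log N$ residuals exceeds a constant. Under LM, therefore, large fixed amplitudes are detectable and small ones are not. By Theorem 3.1, the P test misses both.

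### 4.3 The exact power envelope

When $R_N\to\infty$, the relevant signal strength is given by
$$\beta_N^2=\frac{\rho_N^2\,\big(\int m\big)^2\,\lambda^{2d}\log N}{2\pi\,\omega^2\sqrt{1-r^4}},\qquad\beta_N\ge0.\tag{3}$$

**Theorem 4.3.** Suppose $\int m\ne0$. Assume either RW, or SLM with $\lambda^{2d}\log N\to\infty$.

(a) In Case K, let $\beta_N\to\beta<1$ and put $\tau=\{-\log(1-\beta^2)\}^{1/2}$. Under $H_0$, the log likelihood ratio of $\hat u$ converges in distribution to $N(-\tau^2/2,\tau^2)$. Hence the largest power of a residual-based test of level $\alpha$ converges to
$$\Phi\big(\tau-\Phi^{-1}(1-\alpha)\big).$$

(b) In both Cases K and F, if $\liminf\beta_N\ge1$, then $\Delta_N\to1$.

At the 5% level, the envelope is about 0.21, 0.45 and 0.69 for $\beta^2=0.5$, $0.9$ and $0.99$. Endogeneity helps because the residuals then carry partial information about the position of the regressor.

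**Corollary 4.1.** Suppose $\int m\neq0$. The following hold in both Cases K and F.

(a) If $d<1/2$, then $\Delta_N\to0$ when $\rho_N^2R_N\to0$, and $\Delta_N\to1$ when $\rho_N^2R_N\to\infty$.

(b) Under SLM with any $d>0$, every fixed $\rho>0$ is detectable if and only if $\lambda^{2d}\log N\to\infty$.

**Remark 4.1.** The condition $|r|<1$ cannot be dropped from Theorem 4.1. In Case K, replace $\hat u$ by $a\hat u+\sqrt{1-a^2}\,\tilde u$, where $0<a<1$ and $\tilde u$ is an independent copy of the errors. This turns the parameters $(\rho_N,r)$ into $(a\rho_N,ar)$. Now let $|r|=1$ in the setting of Theorem 4.3. Taking $a$ close to one in part (b) gives $\Delta_N\to1$ whenever $\liminf\rho_N^2R_N>0$.

## 5 Concluding Remarks

Against integrable departures, the weakness of the P test cannot be cured by modelling the errors better, since it comes from discarding the regressor. Under the assumptions of Section 2, residual-based tests detect at best logarithmically small departures. Under long memory or polynomial tempering they miss some fixed ones. Consistency there requires a statistic that uses $x_k$, as the SNU and MHM statistics do.

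Some questions remain open. We have not located a critical amplitude under LM. For fitted residuals we have the order of the boundary and detection for $\beta_N\ge1$, but not the exact envelope below that value. Our results do not address departures that grow with $|x|$.

---

# Supplementary Material

## A Technical Details and Proofs

Write $\rho=\rho_N$, $L=\log N$ and $\mu_k=\rho m(x_k)$. Let $v=u$ under $H_0$ and $v=u+\mu$ under $H_1$. Then $\hat u=(I-\Pi)v$, where $\Pi=0$ in Case K and $\Pi$ is the hat matrix in Case F. Let $\mathcal F_j$ be generated by the shocks $(\xi(i),\epsilon(i))$, $i\le j$. A prime marks a second copy of a random object, and $\|\cdot\|$ is the Euclidean norm.

### A.1 Preliminary results

With $\Psi_l=0$ for $l<0$, we have $x_k=\sum_{j\le k}(\Psi_{k-j}-\Psi_{-j})\xi(j)$. Under RW and LM these coefficients lie in $[0,\Psi_k]$, and $\mathbb Ex_k^2\asymp k^{1+2d}$. Under SLM they lie in $[0,\Psi_\infty]$, and $\mathbb Ex_k^2\le k\Psi_\infty^2$ with $\Psi_\infty\sim\lambda^{-d}$. So if $\lambda=0$ or $n\lambda\ge1$, then for $k\le n$ and all $l$,
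$$\mathbb Ex_k^2\le C(k/n)s_n^2,\qquad|\mathrm{Cov}(x_k,u_l)|\le Cs_n/\sqrt n.\tag{A.1}$$

If $(x_k,G)$ is centered Gaussian, then regressing $G$ on $x_k$ gives
$$\mathbb E\{|F(x_k)||G|^j\}\le C\|F\|_1(\mathbb EG^2)^{j/2}/s_k,\qquad j=0,1,2.\tag{A.2}$$
In particular, $\|\mu\|_1=O_P(\rho H_N)$ and $\|\mu\|^2=O_P(\rho^2H_N)$.

Part (a) of the next lemma is Khas'minskii's lemma, and part (b) is a bound of John–Nirenberg type.

**Lemma A.1.** Let $V_1,\dots,V_N$ be adapted to a filtration $(\mathcal G_j)_{j\ge0}$.

(a) If $V_k\ge0$ and $\sum_{k>j}\mathbb E(V_k|\mathcal G_j)\le\eta<1$ for all $j$, then $\mathbb E\prod_k(1+V_k)\le(1-\eta)^{-1}$.

(b) Suppose that, for all $j$ and $k$,
$$|V_k|\le\eta,\qquad\sum_{k>j}\mathbb E(|V_k|\mid\mathcal G_j)\le C_0,\qquad\Big|\sum_{k>j}\mathbb E(V_k|\mathcal G_j)\Big|\le\eta .$$
Put $D=\sum_kV_k$. For fixed $t>0$ and $C_0$, every moment of $|e^{tD}-1|$ tends to zero as $\eta\to0$, uniformly in $N$.

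*Proof.* For (a), expand the product and condition successively. The terms of degree $n$ contribute at most $\eta^n$.

For (b), put $D_j=\sum_{k>j}V_k$. Since $D_j^2=\sum_{k>j}V_k(V_k+2D_k)$, we have $\mathbb E(D_j^2|\mathcal G_j)\le3C_0\eta$. The increments $\delta_k$ of the martingale $\mathbb E(D|\mathcal G_k)$ therefore satisfy $|\delta_k|\le3\eta$ and $\sum_{k>j}\mathbb E(\delta_k^2|\mathcal G_j)\le3C_0\eta$.

The inequality $e^{y-y^2}\le1+y$, valid for $|y|\le1/2$, gives $\mathbb E\exp(2t\sum\delta_k-4t^2\sum\delta_k^2)\le1$ for small $\eta$. By Cauchy–Schwarz and (a),
$$\mathbb Ee^{tD}\le e^{t\eta}\Big\{\mathbb E\exp\Big(4t^2\sum_k\delta_k^2\Big)\Big\}^{1/2}\to1 .$$
This holds for every $t>0$, and $\mathbb ED^2\to0$. The claim follows by uniform integrability. ∎

**Splitting the noise.** Because $|r|<1$, the spectral density matrix of $(\xi(k),u_k)$ is at least $\kappa^2I/(2\pi)$ for some $\kappa>0$. We may therefore write
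$$(\xi(k),u_k)=(\xi^\circ(k),w_k)+\kappa(\zeta(k),z_k),\tag{A.3}$$
where $\zeta$ and $z$ are independent standard Gaussian white noises, independent of the Gaussian process $\mathcal W=(\xi^\circ,w)$. In Sections A.1 and A.3, $x'$ is the regressor built from the same $\mathcal W$ and an independent copy $\zeta'$.

**Lemma A.2.** Let $\bar x_k=x_k/s_N$, and define
$$\mathbf z_k=(1,\bar x_k,\dots,\bar x_k^q,\bar x_k',\dots,\bar x_k'^{\,q})^\top,\qquad\mathbf G=N^{-1}\sum_k\mathbf z_k\mathbf z_k^\top .$$

(a) For every $t>0$, $\limsup_N\mathbb E(\det\mathbf G)^{-t}<\infty$.

(b) We have $\max_k|\bar x_k|=O_P(1)$ and $\max_k\Pi_{kk}=O_P(1/N)$. For each fixed integer $l$, $\|\Pi u^{(l)}\|=O_P(1)$, where $u^{(l)}=(u_{k+l})_{1\le k\le N}$.

*Proof.* (a) Fix an integer $M$. Take $(2q+1)M$ time blocks of equal length of order $N$, separated from each other and from zero by at least that length. Divide them into $M$ groups of $2q+1$ blocks. Choose one time in each block, and let $\mathsf D_i$ be the determinant of the vectors $\mathbf z_k$ chosen in group $i$.

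By the Cauchy–Binet formula, $\det\mathbf G$ is at least a constant times the average of $\sum_i\mathsf D_i^2$ over all choices. Jensen's inequality and the arithmetic–geometric mean inequality give
$$\mathbb E(\det\mathbf G)^{-t}\le C\max_{\text{choices}}\mathbb E\prod_{i=1}^M|\mathsf D_i|^{-2t/M}.$$

The chosen values of $(\bar x_k,\bar x_k')$ form a centered Gaussian vector with bounded variances. By (A.3), its successive conditional variances are bounded below. Its density is thus at most $Ce^{-c\|y\|^2}$.

Each $\mathsf D_i$ is the same nonzero polynomial in a separate group of coordinates. For a nonzero polynomial $\mathsf D$ of degree $n$ in a nondegenerate Gaussian vector, $\mathbb P(|\mathsf D|\le\delta)\le C\delta^{1/n}$ (Carbery and Wright, 2001). So the expectation is bounded once $M$ is large.

(b) Stationarity of increments, (A.1) and the Sudakov–Fernique comparison with Brownian motion give $\mathbb E\max_k|\bar x_k|\le C$. By (a), the smallest eigenvalue of $\mathbf G$ is then bounded away from zero in probability. The same holds for its leading block of order $q+1$, which gives the bound on $\Pi_{kk}$.

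By Wick's formula and (A.1), for $0\le j\le q$,
$$\mathbb E\Big(\sum_k\bar x_k^ju_{k+l}\Big)^2\le C\sum_{k,i}\{|\mathrm{Cov}(u_k,u_i)|+N^{-1}\}\le CN .$$
This proves the last claim. ∎

We have $\|\Pi\mu\|\le\|\mu\|_1\max_k\Pi_{kk}^{1/2}$ and $|(\Pi v)_k|\le\Pi_{kk}^{1/2}\|\Pi v\|$. Hence
$$\|\Pi v\|+\sqrt N\max_k|(\Pi v)_k|=O_P(1+\rho H_N/\sqrt N).\tag{A.4}$$

### A.2 Proof of Theorem 3.1

Since $H_N=O(\sqrt N)$, the hypothesis implies $\rho H_N=o(\sqrt N)$. Put $\delta=\hat u-u$. By (A.2), (A.4) and Lemma A.2, for each fixed $l$,
$$\|\delta\|^2=O_P(1+\rho^2H_N),\qquad|\langle\delta,u^{(l)}\rangle|\le\sum_k|\mu_ku_{k+l}|+\|\Pi v\|\|\Pi u^{(l)}\|=O_P(1+\rho H_N).$$
Both quantities are $o_P(\sqrt N)$. So is any fixed number of products at the ends of the sample.

Each sample autocovariance of $\hat u$ therefore differs from that of $u$ by $o_P(N^{-1/2})$. Up to errors of this order, $\hat a_l$ is a function of finitely many sample autocovariances, and this function is smooth near their limits. Thus $\sqrt N(\hat a_l-\hat a_l^\circ)\xrightarrow{P}0$, where $\hat a_l^\circ=O_P(N^{-1/2})$ is computed from $u$. ∎

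### A.3 Proof of Theorem 4.1

We reveal $\mathcal W$ to the test, which cannot decrease the total variation distance. Let $\mathcal G_j$ be generated by $\mathcal W$ and by $\zeta,\zeta'$ up to time $j$. Given $\mathcal G_j$, the variables $x_k$ and $x_k'$ are independent normals with variance $\kappa^2s_{k-j}^2$. Hence
$$\mathbb E(|\mu_k\mu_k'|\mid\mathcal G_j)\le C\rho^2/s_{k-j}^2,\qquad k>j.$$

Put $S=\kappa^{-2}\sum_k|\mu_k\mu_k'|$. Since $R_N\ge1$ and $m$ is bounded, Lemma A.1(a) applies to $V_k=\exp(2\kappa^{-2}|\mu_k\mu_k'|)-1$. It gives
$$\mathbb Ee^{2S}\le1+C\rho^2R_N\qquad\text{whenever }\rho^2R_N\le c.\tag{A.5}$$
From now on, divide $\hat u$, $w$ and $\mu$ by $\kappa$.

*Case K.* The vector $\hat u-w$ equals $z$ or $z+\mu$, with $z$ independent of $(\mathcal W,\mu)$. The chi-squared divergence is therefore $\mathbb Ee^{\langle\mu,\mu'\rangle}-1$. Now (A.5) proves the claim when $\rho^2R_N\le c$, and otherwise the claim is trivial.

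*Case F.* Let $\mathbb H$ be the space of vectors with zero sum. Let $U$ have $q$ orthonormal columns that span the centered powers of $x$. Write $w^c$ for the centered version of $w$, and put $\bar\mu=(I-\Pi)\mu$. Under $H_1$,
$$\hat u-w^c=\bar\mu+(I-\Pi)z-UU^\top w ,$$
and under $H_0$ the term $\bar\mu$ is absent.

Given $(\mathcal W,x)$ this law is singular. We therefore add $U\upsilon$, where $\upsilon$ is independent and uniform on the ball of radius $\delta\le1$ in $\mathbb R^q$. Our bounds will not depend on $\delta$. Total variation is lower semicontinuous under weak convergence, so they remain valid at $\delta=0$.

Relative to the standard Gaussian law on $\mathbb H$, the conditional densities under $H_0$ and $H_1$ are now
$$h(U^\top y)\qquad\text{and}\qquad e^{\langle\bar\mu,y\rangle-\|\bar\mu\|^2/2}\,h(U^\top y).$$
Here $h$ is the density of $\upsilon-U^\top w$ divided by the standard normal density.

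Let $\Omega$ be the event that
$$\max_k|\bar x_k|\le A,\qquad\max_k\Pi_{kk}\le A/N,\qquad\|U^\top w\|\le A,\qquad\|\mu\|_1\le A\rho H_N .$$
By Lemma A.2, and since $\|\Pi z\|^2$ is $\chi^2_{q+1}$, we can fix $A$ so that $\limsup\mathbb P(\Omega^c)\le\varepsilon/2$. On $\Omega$ we have $\int h\le C_A$.

Let $f_0$ and $f_1$ be the conditional expectations, given $\mathcal W$, of the two densities multiplied by $\mathbb I_\Omega$. With $y$ standard Gaussian on $\mathbb H$, the total variation distance is at most
$$\mathbb P(\Omega^c)+\tfrac12\big[\mathbb E\{f_1(y)-f_0(y)\}^2\big]^{1/2}.$$

Let $\Gamma$ be the Gram matrix of $[U,U']$, and let $\vartheta\le1$ be its smallest eigenvalue. Define
$$J(t,t')=\mathbb E_y\{h(U^\top y+t)\,h'(U'^\top y+t')\}.$$
The vector $(U^\top y,U'^\top y)$ is $N(0,\Gamma)$. So on $\Omega\cap\Omega'$, both $J$ and its gradient are bounded by $C_A\vartheta^{-q-1}$.

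Put $t=U^\top\bar\mu'$ and $t'=U'^\top\bar\mu$. Since $U^\top\bar\mu=0$ and $U'^\top\bar\mu'=0$, a Gaussian change of mean gives
$$\mathbb E(f_1-f_0)^2=\mathbb E\,\mathbb I_{\Omega\cap\Omega'}\big\{e^{\langle\bar\mu,\bar\mu'\rangle}J(t,t')-J(t,0)-J(0,t')+J(0,0)\big\}.\tag{A.6}$$

On $\Omega\cap\Omega'$, the vectors $\Pi\mu$, $\Pi\mu'$, $\Pi'\mu$ and $\Pi'\mu'$ have norm at most $\eta_N=A^{3/2}\rho H_N/\sqrt N$. Therefore
$$\|t\|+\|t'\|\le4\eta_N,\qquad|\langle\bar\mu,\bar\mu'\rangle|\le S+3\eta_N^2 .$$
By Remark 2.1, $\eta_N\to0$ when $\rho^2R_N$ is bounded.

Finally, $\det\mathbf G$ equals $\det\Gamma$ times the normalized Gram determinants of the two separate designs. These two determinants are at most $C_A$, and the eigenvalues of $\Gamma$ are at most 2. Hence $\vartheta\ge c_A\det\mathbf G$ on $\Omega\cap\Omega'$.

Apply Cauchy–Schwarz in (A.6), followed by Lemma A.2(a) and (A.5). This gives
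$$\limsup\mathbb E(f_1-f_0)^2\le C_A\limsup(\mathbb Ee^{2S}-1)^{1/2}\le C_A\sqrt{c_\varepsilon}.$$
A sufficiently small $c_\varepsilon$ completes the proof. ∎

### A.4 Proof of Theorem 4.2

A function of bounded variation is continuous outside a countable set. So there is an interval $\mathcal J$, of length at most one, on which $m$ has constant sign and $|m|\ge m_0>0$. We first show that, with probability tending to one, the regressor stays in $\mathcal J$ for $\ell=\lfloor c_1L\rfloor$ consecutive steps, for a suitable $c_1>0$.

*Step 1: many visits.* Fix $M$, and let $n_i=4^i\lfloor N/(2\cdot4^M)\rfloor$ for $0\le i\le M$. Let $Y_i$ count the times $k\in(2n_{i-1},n_i]$ with $x_k\in\mathcal J$. Let $\Gamma_i$ be the average of $\{\mathbb E(x_k|\mathcal F_{n_{i-1}})\}^2/s_{n_i}^2$ over that range of $k$. By (A.1), $\mathbb E\Gamma_i\le C$.

The conditional normal densities and Jensen's inequality give
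$$\mathbb E(Y_i|\mathcal F_{n_{i-1}})\ge ce^{-C\Gamma_i}H_{n_i},\qquad\mathbb E(Y_i^2|\mathcal F_{n_{i-1}})\le CH_{n_i}^2 .$$
On $\{\Gamma_i\le A\}$, the Paley–Zygmund inequality shows that $Y_i\ge c_AH_{n_i}$ with conditional probability at least $c_A$.

With probability at least $1-2C/A$, half or more of the $\Gamma_i$ are at most $A$. So the probability that no $Y_i$ reaches $c_AH_{n_i}$ is at most $2C/A+(1-c_A)^{M/2}$. Take $A$ large and then $M$ large. It follows that the number $Y$ of visits to $\mathcal J$ up to time $N/2$ satisfies $H_N/Y=O_P(1)$.

*Step 2: a long run.* Write $(1-e^{-\lambda}z)^d=\sum_i\pi_iz^i$, so that $\xi(k)=\sum_i\pi_iX(k-i)$. Here $\sum_i|\pi_i|\le2$ and $\sum_{i\ge j}|\pi_i|\le Cj^{-d}$. Also $\mathbb EX(0)^2\le C$, because $d<1/2$.

Call a visit at time $k$ *good* if
$$\sum_{j=1}^\ell\Big\{\sum_{i\ge j}\pi_iX(k+j-i)\Big\}^2\le\ell .$$
This event belongs to $\mathcal F_k$. By (A.2) and Markov's inequality, the expected number of other visits is $O(\ell^{-2d}H_N)$. Put $\iota=(1/2-d)/4$, so that $H_N\ge cN^{4\iota}$. With probability tending to one, there are at least $N^{2\iota}$ good visits up to time $N/2$.

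Given $\mathcal F_k$, the map from $(\xi(k+j))_{j\le\ell}$ to $(x_{k+j})_{j\le\ell}$ has unit Jacobian. After a good visit, every path in $\mathcal J^\ell$ has $\sum_{j\le\ell}\xi(k+j)^2\le10\ell$. A run therefore follows with conditional probability at least $e^{-C_1\ell}$, where $C_1$ depends only on $\mathcal J$.

Take $c_1=\iota/C_1$, and make a trial at successive good visits at least $\ell$ apart. The probability of no run is at most
$$o(1)+(1-N^{-\iota})^{N^{2\iota}/\ell}\to0 .$$

*Step 3: the test.* Reject when some average of $\ell$ consecutive residuals exceeds $C_2$ in absolute value. Such averages of $u$ have variance at most $C/\ell$. By a union bound, for large $C_2$ they are all below $C_2/2$ with probability tending to one.

By (A.4), fitting changes each average by $o_P(1)$ under $H_0$ and by $o_P(1+\rho)$ under $H_1$. The size thus tends to zero. By Step 2, the power tends to one if $\rho\ge2C_2/m_0$. ∎

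### A.5 A Brownian model

Let $B$ and $G$ be independent standard Brownian motions, and put $\bar r=\sqrt{1-r^2}$. Let $b\ge0$ be smooth and compactly supported, with $\int b=\gamma$. In the *model $(b,r)$* one observes
$$dY_t=b(B_t)\,dt+r\,dB_t+\bar r\,dG_t,\qquad0\le t\le N,$$
and the null hypothesis removes the drift. Write $\mathbb E_0$ and $\mathbb E_1$ for the null and alternative expectations, and $Z$ for the likelihood ratio of $Y$. All constants below are uniform for $|r|$ bounded away from one.

Under the null, $B=rY+\bar rU$ with $U$ a Brownian motion independent of $Y$. By Girsanov's theorem, $Z=\mathbb E_0(\Lambda|Y)$, where
$$\Lambda=e^{\mathcal M-\langle\mathcal M\rangle/2},\qquad\mathcal M=\int b(B)\,\{dY-(r/\bar r)\,dU\}.$$

Build $B'$, $\mathcal M'$ and $\Lambda'$ from the same $Y$ and an independent copy $U'$. Then
$$d\langle\mathcal M,\mathcal M'\rangle=b(B)b(B')\,dt,\qquad d\langle\mathcal M,B\rangle=0,\qquad d\langle\mathcal M',B\rangle=rb(B')\,dt .$$
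Let $Q$ be the probability measure whose density is the stochastic exponential of $\mathcal M+\mathcal M'$. For any integrable functional $F$ of $\mathbf B=(B,B')$,
$$\mathbb E_0(\Lambda\Lambda'F)=\mathbb E_Q(e^{\mathcal A}F),\qquad\mathcal A=\int_0^Nb(B_t)b(B_t')\,dt.\tag{A.7}$$
Under $Q$,
$$d\mathbf B_t=\mathbf v(\mathbf B_t)\,dt+d\mathbf w_t,\qquad\mathbf v(z_1,z_2)=r\,\big(b(z_2),b(z_1)\big),$$
where $\mathbf w$ is a planar Brownian motion with unit variances and correlation $r^2$.

Let $p_t$ be the density of $\mathbf w_t$. Then $p_t(0)=\kappa_r/t$ with $\kappa_r=\{2\pi\sqrt{1-r^4}\}^{-1}$. Let $\tilde p_t$ be the transition density of $\mathbf B$ under $Q$.

The drift $\mathbf v$ is divergence free, and this prevents its effect from accumulating across time scales. The next proof combines the energy method of Nash (1958) with the Fourier splitting of Schonbek (1985). Osada (1987) gives general Gaussian bounds for such drifts.

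**Lemma A.3.** If $\gamma\le1/8$, then $|\tilde p_t(z,y)-p_t(y-z)|\le C\gamma/t$ for all $t>0$ and $z,y\in\mathbb R^2$. The constant does not depend on $b$.

*Proof.* Let $\bar b(s)=\int_{-\infty}^sb\in[0,\gamma]$. Start $\mathbf B$ at $z$, and put $J_1=\mathbb E_Q\int_0^tb(B_s)\,ds$ and $J_2=\mathbb E_Q\int_0^tb(B_s')\,ds$. Itô's formula for a primitive of $2\bar b$ gives $J_1\le2\gamma\sqrt t+4\gamma J_2$, and symmetrically for $J_2$. Hence $J_1+J_2\le8\gamma\sqrt t$.

Put $g_t=p_t(\cdot-z)$, $h_t=\tilde p_t(z,\cdot)-g_t$ and $e(t)=\|h_t\|_2^2$. Comparing $\mathbf B_t$ with $z+\mathbf w_t$ bounds the Fourier transform by $|\hat h_t(\vartheta)|\le8\gamma\sqrt t\,\|\vartheta\|$. Splitting Plancherel's integral at $\|\vartheta\|=\Theta$ gives
$$e(t)\le C\gamma^2t\,\Theta^4+\Theta^{-2}\|\nabla h_t\|_2^2.\tag{A.8}$$

The drift is smooth, with bounded derivatives of all orders. So $\tilde p_t$ and its derivatives have Gaussian decay, and $e(t)=O(1/t)$ as $t\downarrow0$ (Friedman, 1964). This justifies the following integrations by parts.

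We have $\mathbf v=(\partial_2\mathcal H,-\partial_1\mathcal H)$, where $\mathcal H(y)=r\{\bar b(y_2)-\bar b(y_1)\}$ satisfies $|\mathcal H|\le\gamma$. Therefore $\int h_t\,\mathbf v\cdot\nabla h_t=0$, and
$$\Big|\int h_t\,\mathbf v\cdot\nabla g_t\Big|=\Big|\int\mathcal H\,(\partial_1h_t\,\partial_2g_t-\partial_2h_t\,\partial_1g_t)\Big|\le\frac{C\gamma}{t}\|\nabla h_t\|_2 .$$
The forward equations now give $de/dt\le-c\|\nabla h_t\|_2^2+C\gamma^2t^{-2}$.

Taking $\Theta^2=2/(ct)$ in (A.8), we obtain $d\{t^2e(t)\}/dt\le C\gamma^2$. Thus $\|h_t\|_2\le C\gamma/\sqrt t$.

Since $\mathbf v$ is divergence free, $\tilde p_t(\cdot,y)$ is the transition density from $y$ for the drift $-\mathbf v$. It therefore obeys the same bound. The Chapman–Kolmogorov equation at time $t/2$ and Cauchy–Schwarz finish the proof. ∎

Now fix a smooth probability density $K$ supported in $[-1,1]$, and take
$$T=\lceil e^{\sqrt L}\rceil,\qquad W=T^2,\qquad b(s)=\gamma W^{-1}K(s/W).\tag{A.9}$$

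**Proposition A.1.** Suppose $r=r_N$ converges in $(-1,1)$ and $\kappa_r\gamma^2L\to\beta^2<1$. Then there is a function $\tilde Z$ of the increments of $Y$ after time $W^3$ such that $\mathbb E_0(Z-\tilde Z)^2\to0$ and, under the null,
$$\log\tilde Z\xrightarrow{D}N(-\tau^2/2,\tau^2),\qquad\tau^2=-\log(1-\beta^2).$$
Moreover, $\limsup\mathbb E_Qe^{t\mathcal A}<\infty$ whenever $t\beta^2<1$.

*Proof.* The use of blocks on a logarithmic time scale together with hypercontractivity follows Cosco and Donadini (2024).

*Step 1: second moments.* Let $V(z)=b(z_1)b(z_2)$, so that $\int V=\gamma^2$ and $V\le C\gamma^2$. Suppose $\log n/L\to e_1>0$. Lemma A.3 gives, uniformly in the starting point,
$$\mathbb E_Q\int_0^nV(\mathbf B_t)\,dt\le C\gamma^2+(\kappa_r+C\gamma)\gamma^2\log n\to\beta^2e_1.\tag{A.10}$$
For starting points in the support of $V$, the left side converges uniformly to $\beta^2e_1$. Indeed, on that support $\tilde p_t=\{\kappa_r+o(1)\}/t$ for $t\ge W^3$, and $\log W=o(L)$.

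Suppose instead that the starting law is $N(0,n_0I)$, where $n_0\ge W^3$ and $\log n_0/L\to e_0<e_1$. On the support of $V$, the density of $\mathbf B_t$ is
$$\frac{1+o(1)}{2\pi\{(n_0+t)^2-r^4t^2\}^{1/2}}+O(\gamma/t).$$
The left side of (A.10) then converges to $\beta^2(e_1-e_0)$.

Let $Z_I$ be the likelihood ratio of the increments of $Y$ on $I=(n_0,n_0+n]$. In that experiment the two copies start from independent $N(0,n_0)$ positions. Apply (A.7) on $I$, and expand the exponential into time-ordered integrals.

By the Markov property, the term of order $j\ge1$ converges to $\beta^2(e_1-e_0)(\beta^2e_1)^{j-1}$. For the upper bound, let each time gap range over $[0,n]$. For the lower bound, restrict each gap to $[0,n/j]$. The series is dominated geometrically by (A.10). The same argument applies on $[0,N]$ from the origin, so
$$\mathbb E_0Z_I^2\to\frac{1-\beta^2e_0}{1-\beta^2e_1},\qquad\mathbb E_0Z^2\to\frac1{1-\beta^2}.\tag{A.11}$$
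The same domination bounds $\mathbb E_Qe^{t\mathcal A}$ when $t\beta^2<1$.

*Step 2: higher moments.* Fix $M$, and let $Z_i=Z_{I_i}$ for $I_i=(W^3N^{(i-1)/M},N^{i/M}]$, $1\le i\le M$. These variables are independent under the null and have mean one.

Choose $a<1$ so close to one that the model $(b/a,r/a)$ also satisfies the hypotheses. If $Y^*$ follows that model and $Y^{**}$ is an independent Brownian motion, then $aY^*+\sqrt{1-a^2}\,Y^{**}$ follows the model $(b,r)$. Hence $Z_i=\mathcal P_aZ_i^*$, where $\mathcal P_a$ is the Ornstein–Uhlenbeck operator with correlation $a$.

Nelson's (1973) inequality states that $\|\mathcal P_aF\|_{1+a^{-2}}\le\|F\|_2$. With $\eta=a^{-2}-1$, it and (A.11) give
$$\limsup_N\mathbb E_0|Z_i-1|^{2+\eta}\le CM^{-1-\eta/2}.\tag{A.12}$$

*Step 3: factorization.* Under the alternative, the increments of $Y$ on $I_i$ depend on the past only through the value of $B$ at the left end of $I_i$. Given the past up to time $N^{(i-1)/M}$, the law of that value approaches its marginal law in mean total variation. The blocks are therefore asymptotically independent in total variation.

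For fixed $A$, it follows that
$$\mathbb E_0\Big(Z\prod_iZ_i\Big)=\mathbb E_1\prod_iZ_i\ge\prod_i\mathbb E_0\{Z_i\min(Z_i,A)\}-o(1).$$
Let $A\to\infty$, using (A.12). The limits in (A.11) telescope, so
$$\limsup_N\mathbb E_0\Big(Z-\prod_iZ_i\Big)^2\le\lim_N\Big(\mathbb E_0Z^2-\prod_i\mathbb E_0Z_i^2\Big)=0 .$$

*Step 4: the limit law.* Let $M=M_N\to\infty$ slowly enough that the preceding limits remain valid, and put $\tilde Z=\prod_iZ_i$. By (A.11),
$$\sum_i\mathrm{Var}_0Z_i\to\int_0^1\frac{\beta^2\,ds}{1-\beta^2s}=\tau^2 .$$
By (A.12), Lyapunov's condition holds. Thus $\sum_i(Z_i-1)\xrightarrow{D}N(0,\tau^2)$, while $\sum_i(Z_i-1)^2\xrightarrow{P}\tau^2$ and $\max_i|Z_i-1|\xrightarrow{P}0$. A second-order expansion of the logarithm completes the proof. ∎

### A.6 Proof of Theorem 4.3

**Part (a).** We allow $r=r_N$ to converge in $(-1,1)$, as part (b) requires. Changing the signs of $v$, $m$ and $r$ if necessary, assume $\int m>0$. Define $b$ by (A.9) with
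$$\gamma=\frac{\rho\int m}{\omega\Psi_\infty}.$$
The hypotheses give $\kappa_r\gamma^2L\to\beta^2$, $\rho\to0$, $\rho^2/\Psi_\infty^2=O(1/L)$ and $\Psi_\infty^2=o(L)$. Under SLM they also give $1/\lambda\le L^{1/(2d)}$ eventually. We reduce the problem to the model $(b,r)$.

*Step 1: continuous time.* Embed the shocks with $k\ge1$ as the unit increments of $B$ and of $rB+\bar rG$, independently of $\mathcal F_0$. Put $\varpi_0=1/\sigma$ and $\varpi_i=-\psi_i/\sigma$ for $1\le i\le p$, so that $\sum_i\varpi_i=1/\omega$. Define
$$dY_t=\tilde\mu_{\lceil t\rceil}\,dt+r\,dB_t+\bar r\,dG_t,\qquad\tilde\mu_k=\rho\sum_{i=0}^{\min(p,k-1)}\varpi_i\,m(x_{k-i}),\tag{A.13}$$
with the drift omitted under $H_0$.

Then $Y_k-Y_{k-1}=\sum_i\varpi_iv_{k-i}$, where $v_k=u_k$ for $k\le0$. So $v$ is a function of $(\mathcal F_0,Y)$. Conversely, the increments of $Y$ after time $p$ are functions of $v$ and of the Brownian bridges between integer times. Those bridges are independent of $v$ and have the same law under both hypotheses.

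It suffices to prove the following claim: *replacing the drift in (A.13) by $b(B_t)$ changes the law of $(\mathcal F_0,Y)$ by $o(1)$ in total variation.*

Indeed, by Proposition A.1 the likelihood ratio of $(\mathcal F_0,Y)$ is then $\tilde Z+o(1)$ in $L^1$. Conditioning on $v$ and the bridges leaves $\tilde Z$ unchanged. So the likelihood ratio of $v$ is also $\tilde Z+o(1)$ in $L^1$. The power formula follows from the Neyman–Pearson lemma and Le Cam's third lemma.

*Step 2: finite memory.* Let
$$x_k^*=x_k+\sum_{l\ge T/2}(\Psi_\infty-\Psi_l)\xi(k-l),\qquad\chi^\circ=\sum_{l\ge0}(1-\Psi_l/\Psi_\infty)\xi(-l).$$
Under RW both sums vanish. Under SLM, $\Psi_\infty-\Psi_l\le C\Psi_\infty e^{-\lambda l/2}$. Therefore $\mathbb E|x_k^*-x_k|=o(1/N)$ and $\mathbb P(|\chi^\circ|>T)\to0$.

Integrating over $\xi(k)$ and using bounded variation gives
$$\mathbb E\{m(x_k^*)-m(x_k)\}^2\le C\,\mathbb E|x_k^*-x_k| .$$
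Let $\mu^*$ be $\tilde\mu$ with $x^*$ in place of $x$. Then $\mathbb E\|\mu^*-\tilde\mu\|^2\to0$. Because of the independent noise $\bar rG$, this replacement costs $o(1)$ in total variation.

From now on we condition on $\mathcal F_0$ and assume $|\chi^\circ|\le T$. All bounds will be uniform in this conditioning.

*Step 3: a separate channel for the remainder.* Put $\nu_t=\mu^*_{\lceil t\rceil}-b(B_t)$. Choose $a<1$ as in Step 2 of Proposition A.1, and let $\delta=\sqrt{1-a^2}$. Split $Y=Y^{(1)}+Y^{(2)}$, where
$$dY^{(1)}=b(B)\,dt+r\,dB+\sqrt{a^2-r^2}\,dG^{(1)},\qquad dY^{(2)}=\nu\,dt+\delta\,dG^{(2)},$$
and $B,G^{(1)},G^{(2)}$ are independent. The process $Y^{(1)}/a$ follows the model $(b/a,r/a)$. Below, $Q$ and $\mathcal A$ refer to that model.

Let $Z^\nu$ and $Z^0$ be the likelihood ratios of $(Y^{(1)},Y^{(2)})$ with and without $\nu$, relative to the law with no drift at all. Integrating out $Y^{(2)}$ and using (A.7) gives
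$$\mathbb E_0(Z^\nu-Z^0)^2=\mathbb E_Q\{e^{\mathcal A}(e^{D/\delta^2}-1)\},\qquad D=\sum_{k=1}^NV_k,\quad V_k=\int_{k-1}^k\nu_t\nu_t'\,dt .$$
By Proposition A.1, $e^{\mathcal A}$ has a bounded moment of some order above one. By Hölder's inequality, the claim follows once $V_k$ satisfies Lemma A.1(b) under $Q$ with $\eta\to0$. We take $\mathcal G_j$ to be generated by $\mathbf B$ up to time $j$. Clearly $|V_k|\le C\rho^2\to0$.

*Step 4: cancellation.* For $k-1<t\le k$, write $\nu_t=\sum_{i=0}^{p+1}F_i(\chi_i)$, where
$$F_i(s)=\rho\varpi_im(\Psi_\infty s),\quad\chi_i=x^*_{k-i}/\Psi_\infty\quad(i\le p),\qquad F_{p+1}=-b,\quad\chi_{p+1}=B_t .$$
Terms with $k\le i\le p$ are omitted. The choice of $\gamma$ gives $\sum_{i=0}^{p+1}\int F_i=0$. Also $\|F_i\|_1\le C\rho/\Psi_\infty$, and the total variation of $F_i$ is at most $C\rho$.

Each $\chi_i$ is a constant plus an integral of $dB$ with weights in $[0,1]$. On a time window of length at most $2T$, replace $d\mathbf B$ by the driving noise $d\mathbf w$. This moves $\chi_i$ by at most $CT\|b\|_\infty\le C/T$. The resulting change in $F_i$ is bounded by the function
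$$O_i(s)=\sup_{|y|\le C/T}|F_i(s+y)-F_i(s)|,\qquad\|O_i\|_1\le C\rho/T=o(\rho/\Psi_\infty).$$
Fix $j$, put $n=k-j$, and consider one product $F_i(\chi_i)F_l(\chi_l')$.

First let $p+1<n\le2T$, and make the replacement on $(j,k]$. Given $\mathcal G_j$, the modified pair is bivariate normal. Its correlation is at most $r^2/a^2$, and its variances are at least $cs_n^2/\Psi_\infty^2$. Hence
$$\mathbb E_Q(|V_k|\mid\mathcal G_j)\le C\rho^2/s_n^2 .$$
Together with $n\le p+1$, these lags contribute at most $C\rho^2R_{2T}\le C\rho^2(1+\lambda^{2d}\sqrt L)\to0$.

Next let $n>2T$, and make the replacement on $(k-T,k]$. By the construction of $x^*$, the modified pair equals $\mathbf B_{k-T}+\boldsymbol\zeta$. Here $\boldsymbol\zeta$ is independent of $\mathcal G_{k-T}$ and $\mathbb E_Q\|\boldsymbol\zeta\|\le CT$.

By Lemma A.3, the density of this pair at $y$, given $\mathcal G_j$, is at most $C/n$. It differs from $p_{n-T}(\mathbf B_j)$ by at most
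$$\frac Cn\Big\{\gamma+\min\Big(1,\frac{\|y\|+T}{\sqrt n}\Big)\Big\}.$$
The first bound gives $\mathbb E_Q(|V_k|\mid\mathcal G_j)\le C/(Ln)$. This sums to $O(1)$ over all $n\le N$, and to $o(1)$ over $n<T^5$.

For $n\ge T^5$ we use the second bound. The function $b$ is supported in $[-T^2,T^2]$, while $m$ is integrable and $\Psi_\infty\ge1$. So, uniformly in $j$, $n$ and the past,
$$\mathbb E_Q\{F_i(\chi_i)F_l(\chi_l')\mid\mathcal G_j\}=p_{n-T}(\mathbf B_j)\int F_i\int F_l+o\Big(\frac1{Ln}\Big).$$
The leading terms cancel on summing over $i$ and $l$. The errors sum to $o(1)$ over $n\le N$. Thus Lemma A.1(b) applies, and part (a) is proved.

**Part (b).** Fix $\beta_0\in(0,1)$. For large $N$, choose $a_N\in(0,1)$ so that (3), evaluated at $(a_N\rho,a_Nr)$, equals $\beta_0^2$. Then $\limsup a_N<1$ and $a_N\rho\to0$. Passing to subsequences, we may assume that $a_N$ converges.

Let $n=\lfloor N/L\rfloor$, and let $\tilde u$ be an independent copy of the errors. Consider the randomized series
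$$a_N\hat u_k+\sqrt{1-a_N^2}\,\tilde u_k,\qquad k\le n .$$
By (A.4), $a_N^2\sum_{k\le n}(\hat u_k-v_k)^2=O_P(n/N)$. The covariance matrix of $\tilde u$ is at least $cI$. Replacing $\hat u$ by $v$ therefore changes the law of the series by $o(1)$ in total variation, under both hypotheses.

After this replacement we are in Case K with parameters $(a_N\rho,a_Nr)$ and sample size $n$. Here $\log n\sim L$, and $n\lambda\to\infty$ under SLM. Part (a) gives
$$\liminf_N\Delta_N\ge2\Phi\Big(\tfrac12\sqrt{-\log(1-\beta_0^2)}\Big)-1 .$$
Letting $\beta_0\uparrow1$ completes the proof. ∎

### A.7 Proof of Corollary 4.1

The first claim of (a) follows from Theorem 4.1. For the second, pass to a subsequence on which $R_N$ is either bounded or divergent. If it is bounded, then $d>0$ and $\rho_N\to\infty$, so Theorem 4.2 applies. If it diverges, then $\beta_N\to\infty$ by (2), so Theorem 4.3(b) applies.

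In (b), sufficiency follows from Theorem 4.3(b). If $\lambda^{2d}\log N$ is bounded along a subsequence, then so is $R_N$. Theorem 4.1 then gives a fixed $\rho>0$ with $\limsup\Delta_N\le1/2$ along that subsequence. ∎
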